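# Sequential quantile regression processes for binary response models: learning prices that maximize revenue or welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary response models in which a bounded latent valuation has linear conditional quantiles at all levels, and a decision maker sets a price for each of $n$ individuals in turn. The objective is revenue plus $\lambda$ times consumer surplus. With $d$ covariates, we construct a polynomial time policy whose regret against the best individual prices is of order $d^2n^{2/3}$, up to logarithms of $n$ and of a known bound on the coefficients. The shape of the valuation distribution may change with the covariates, no smoothness is assumed, and the covariates may form any bounded sequence. For every $\lambda\in[0,1)$ the exponent $2/3$ is optimal. If the quantile function has known Hölder smoothness $s\ge1$, the optimal exponent becomes $(s+1)/(2s+1)$ for $\lambda=0$ and remains $2/3$ for $0<\lambda<1$. The policy rests on a recursive estimator of the quantile process, which also gives finite sample confidence bands for all choice probabilities.

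## 1 Introduction

A consumer buys a product when it is worth more to her than its price. A worker takes a job when her gain exceeds the tax she has to pay. In both cases we observe $Y=I\{V\ge Z\}$, where $V$ is a latent valuation and $Z$ is set by a firm or a government. Given covariates $X$, the consequences of any choice of $Z$ are determined by the choice probabilities $p(z,x)=P(V\ge z\mid X=x)$.

Quantile restrictions for such models go back to Manski (1975, 1985); see also Kim and Pollard (1990) and Horowitz (1992). Kordas (2006) proposed to combine many quantile levels, and Volgushev (2020) developed the theory for a continuum of them. Under random sampling and smoothness conditions, he showed that linear conditional quantiles allow $p$ to be estimated at a one-dimensional nonparametric rate. He also found that estimators at distinct levels are asymptotically independent, because each level is informed only by observations near its own hyperplane.

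Choice probabilities are often estimated in order to choose $Z$. Data collected at a bad price are then costly, and a procedure is judged by its regret: the total loss over $n$ individuals relative to a decision maker who knows $p$. Without covariates the optimal regret is $n^{2/3}$, up to logarithms. This was shown for revenue by Kleinberg and Leighton (2003), and for social welfare by Cesa-Bianchi, Colomboni and Kasy (2025). Welfare has the added difficulty that consumer surplus is never observed.

With covariates, fully nonparametric models lead to regret exponents that tend to one as the dimension grows [Chen and Gallego (2021)]. Most other work assumes $V=X^T\theta+\varepsilon$ with $\varepsilon$ independent of $X$. In that model, revenue regret of order $n^{2/3}$ was obtained by Tullii et al. (2024) for a Lipschitz error distribution, and by Xu and Wang (2026) for arbitrary bounded errors and i.i.d. well-conditioned covariates. Smooth links are treated by Fan, Guo and Yu (2024) and Gong et al. (2026). Other specifications include proportional hazards [Choi et al. (2023)], heteroskedasticity with a known link [Xu and Wang (2024)] and finitely many buyer types [Lykouris et al. (2025)]. Each of these structured models contains at most one unknown curve.

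The linear quantile model contains $d$ unknown curves. We show that it nevertheless has the same regret exponents as the problem without covariates. For bounded valuations and covariates, and with weight $\lambda$ on consumer surplus, the minimax regret is as follows, up to logarithms and a factor of at most $d^2$.

| | no smoothness | quantile function of known smoothness $s\ge1$ |
|---|---|---|
| revenue, $\lambda=0$ | $n^{2/3}$ | $n^{(s+1)/(2s+1)}$ |
| welfare, $0<\lambda<1$ | $n^{2/3}$ | $n^{2/3}$ |

The upper bounds hold for every covariate sequence and are attained in polynomial time. To our knowledge none of them was available for this model. The lower bounds adapt constructions from the two papers without covariates cited above.

In the location model one can estimate $\theta$ first and then pool all residuals. Here there is nothing to pool, and estimating the whole model at a cube root rate before acting on it would give regret $n^{3/4}$. Our starting point is instead the independence found by Volgushev (2020). It suggests treating quantile levels as separate experiments, and studying a level only for individuals for whom it might be optimal. This raises three difficulties.

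- We need a confidence set for one quantile coefficient that is valid without any knowledge of the error distribution. We obtain it from a stochastic ellipsoid recursion.
- Where demand is flat, a quantile cannot be located and its confidence set does not shrink. Non-crossing of the quantile functions shows that a block of neighbouring levels still certifies a good price, and that the total cost of experiments in flat regions is small.
- Consumer surplus depends on levels that are never worth using. We estimate the integrated quantile process directly, at an essentially parametric rate.

Section 2 introduces the model and the recursion. Section 3 constructs bands for the choice probabilities, and Section 3.1 states the two facts about non-crossing that we use. The main results are in Section 4. Section 5 discusses implementation and limitations. The proofs are in the appendix.

## 2 Estimating the coefficients

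Individuals $i=1,\dots,n$ arrive in turn. The covariate $X_i$ takes values in a set $\mathcal X\subset\mathbb R^d$ and may depend on the past in any way. Given the past and $X_i$, the valuation $V_i$ has distribution $P_{X_i}$. The decision maker sees $X_i$, chooses $Z_i\in[0,1]$, possibly using independent randomization, and observes $Y_i=I\{V_i\ge Z_i\}$. Write $p(z,x)=P_x([z,\infty))$ and $q_\tau(x)=\inf\{v:P_x((-\infty,v])\ge\tau\}$.

**(M)** For every $\tau\in(0,1)$ there is $b_\tau\in\mathbb R^d$ such that $q_\tau(x)=x^Tb_\tau$ for all $x\in\mathcal X$.

**(B)** Each $P_x$ is supported in $[0,1]$. Moreover $\|x\|\le1$ on $\mathcal X$, and $\sup_\tau\|b_\tau\|\le B$ for a known $B\ge1$.

With $Y^*=V-Z$, condition (M) is the model of Volgushev (2020), imposed at all levels and with the coefficient of $Z$ normalized to $-1$. It covers linear location-scale models with an arbitrary error law. For non-negative covariates it also covers $V=\sum_kX_kQ_k(U)$, where $U$ is uniform and $Q_1,\dots,Q_d$ are unrelated quantile functions. The distributions $P_x$ may have atoms and gaps, and $\mathcal X$ need not be known.

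Set $q_0=0$ and $q_1=1$. For all $\tau\in[0,1]$ and real $z$,
$$z\le q_\tau(x)\ \Rightarrow\ p(z,x)\ge1-\tau,\qquad z>q_\tau(x)\ \Rightarrow\ p(z,x)\le1-\tau.\tag{2.1}$$
It is convenient to allow nominal prices outside $[0,1]$. Their responses are known in advance. We therefore post $[z]:=\min(\max(z,0),1)$ and record the response that belongs to $z$. Throughout, $C$ denotes a universal constant unless stated otherwise.

We describe the recursion for a general regressor $\phi\in\mathbb R^D$. Except in the proof of Theorem 4.3, $\phi=x$ and $D=d$. For $\alpha\in(0,1]$ put
$$\Lambda=\log(3nB/\alpha),\qquad \rho=\frac1{200D\Lambda},\qquad\Gamma=\frac{200\sqrt\Lambda}{\rho}.\tag{2.2}$$
A recursion has a *budget* $N\ge\Gamma^2$ and step size $\kappa=1/(24\sqrt{N\Lambda})$. Its state is a pair $(\hat\theta,A)$, initially $\hat\theta=0$ and $A=\mathrm{Id}/(4B^2)$. For a regressor $\phi$ define
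$$c=\phi^T\hat\theta,\qquad\sigma=(\phi^TA^{-1}\phi)^{1/2},\qquad\mathcal I=[c-\rho\sigma,c+\rho\sigma].$$
The interval $[c-\sigma,c+\sigma]$ will be a confidence interval for the quantile. Experiments take place in the shorter *design interval* $\mathcal I$.

An *update at level* $\tau\in(0,1)$ uses a price $Z$ that is uniform on $\mathcal I$, together with its response $Y$. With $g=Y-(1-\tau)$ and $\xi=\operatorname{sign}(Z-c)$, the new state is
$$\hat\theta^+=\hat\theta+\kappa g\,\frac{A^{-1}\phi}{\sigma},\qquad A^+=A-\kappa\xi g\,\frac{\phi\phi^T}{\sigma^2}.\tag{2.3}$$
Since $\kappa<1$, the matrix stays positive definite. An update is skipped if it would bring the sum of the levels of all updates above $N$. In particular, the first $\lfloor N\rfloor$ updates are always carried out.

The next result needs only one quantile restriction per update.

**(R)** There are a vector $\theta$ with $\|\theta\|\le B$ and a filtration $(\mathcal H_i)$ with the following properties. All earlier outcomes, the decision to update in period $i$, and $(\phi_i,\tau_i)$ are $\mathcal H_i$-measurable. In each period with an update:

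1. given $\mathcal H_i$, the price is uniform on $\mathcal I_i$ and independent of $V_i$;
2. $\|\phi_i\|\le1$ and $\sigma_i\ge1/n$;
3. the $\tau_i$-quantile $v_i$ of $V_i$ given $\mathcal H_i$ satisfies $|v_i-\phi_i^T\theta|\le\rho\sigma_i/4$.

We measure the error of the design interval on the probability scale:
$$h_i(z)=P(V_i\ge z\mid\mathcal H_i)-(1-\tau_i),\qquad\Delta_i=\frac1{|\mathcal I_i|}\int_{\mathcal I_i}|h_i(z)|\,dz.\tag{2.4}$$

**Theorem 2.1.** *Under (R), with probability at least $1-e^{-2\Lambda}$, every state reached during the $n$ periods satisfies*
$$(\theta-\hat\theta)^TA(\theta-\hat\theta)\le1,\tag{2.5}$$
*and*
$$\sum_{\text{updates }i}\Delta_i\le\Gamma\sqrt N.\tag{2.6}$$
*In particular, $|\phi^T\theta-c|\le\sigma$ for all $\phi$ and at all times.*

**Remark 2.2.** The first equation in (2.3) is a step in the manner of Robbins and Monro (1951). The second lets the data decide how fast the ellipsoid shrinks. Indeed, the mean of $-\xi g$ measures the drop of the choice probability across $\mathcal I$, and it vanishes where demand is flat. Ellipsoids were used for pricing with noiseless or nearly noiseless valuations by Cohen, Lobel and Paes Leme (2020). Matrix updates by signed random curvature estimates appear in Lattimore and György (2023), for convex optimization from noisy function values. ■

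## 3 Estimating conditional probabilities

Theorem 2.1 controls the design interval, while the confidence interval is $1/\rho$ times longer. Without a lower bound on the density, one level may therefore never produce a useful statement. We work with blocks of levels instead.

Fix an integer $K\ge1$ and put
$$\epsilon=1/K,\quad t_r=r/K,\quad m=\lceil32\Lambda/\rho\rceil,\quad J=K(m+1),\quad\tau_j=j/J.$$
Block $r\in\{1,\dots,K\}$ consists of the $m$ indices $\mathcal B_r=\{j:t_{r-1}<\tau_j<t_r\}$. Let $N$ be the smallest even integer exceeding $(32J\Gamma)^2$. For each index $j$ in a block we keep a recursion at level $\tau_j$ with budget $N$. Denote its centre and half-width at $x$ by $c_j(x)$ and $\sigma_j(x)$, and define
$$L_r(x)=\max_{j\in\mathcal B_r}\{c_j(x)-\sigma_j(x)\},\qquad U_r(x)=\min_{j\in\mathcal B_r}\{c_j(x)+\sigma_j(x)\}.$$

Block $r$ is *resolved* at $x$ if $U_r(x)\le L_r(x)+\epsilon$. This can be checked from the data. A block that is unresolved at $X_i$ may be *probed*: we draw $j$ uniformly from $\mathcal B_r$, offer a price uniform on its design interval, and update recursion $j$. These recursions change only through probes.

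The bands for the choice probabilities are
$$\underline p(z,x)=\max\{1-t_r:z\le L_r(x)\},\qquad\overline p(z,x)=\min\{1-t_{r-1}:z>U_r(x)\},$$
where $\max\emptyset=0$ and $\min\emptyset=1$.

**Theorem 3.1.** *Assume (M), (B) and $J\le n$. In each period, let any rule based on the past and $X_i$ decide whether to probe an unresolved block, and which one. With probability at least $1-\alpha/2$ the following hold.*

*(i) At all times, $\underline p(z,x)\le p(z,x)\le\overline p(z,x)$ for all $z\in\mathbb R$ and $x\in\mathcal X$.*

*(ii) Every recursion satisfies (2.5) and (2.6) and is drawn at most $N$ times. The total number of probes is at most $Cd^5\Lambda^9\epsilon^{-3}$.*

*Moreover, if all blocks are resolved at $x$, then*
$$\overline p(z+\epsilon,x)\le\underline p(z,x)+2\epsilon\qquad\text{for all }z.\tag{3.1}$$

**Remark 3.2.** Suppose that we probe whenever some block is unresolved. Then, for all but $Cd^5\Lambda^9\epsilon^{-3}$ individuals, the entire demand curve is known on arrival to within Lévy distance $2\epsilon$, and we know who the exceptions are. This is a finite sample counterpart of the one-dimensional rate of Volgushev (2020). Control over $Z$ replaces the conditions on densities and on the design. ■

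### 3.1 Properties of non-crossing quantile functions

The first lemma says that a monotone sequence cannot often take steps comparable to its distance from a fixed point. It will imply that half of the levels of an unresolved block still have a large error $\Delta$.

**Lemma 3.3.** *Let $0\le v_0\le\dots\le v_J\le1$, $y\in\mathbb R$ and $\gamma,\epsilon\in(0,1]$. At most $8\gamma^{-1}\log(e/\epsilon)$ indices $j\in\{1,\dots,J-1\}$ satisfy*
$$v_{j+1}-v_{j-1}\ge\gamma\max(|v_j-y|,\epsilon).$$

For a fixed $x$, the gaps between consecutive quantiles sum to one. The second lemma shows that little is lost when each gap is evaluated at its own worst covariate value.

**Lemma 3.4.** *Under (M) and (B), the numbers $\omega_l=\sup_{x\in\mathcal X}\{q_{l/J}(x)-q_{(l-1)/J}(x)\}$ satisfy $\sum_{l=1}^J\omega_l\le d+2$.*

## 4 Maximizing revenue and welfare

As in Cesa-Bianchi, Colomboni and Kasy (2025), fix $\lambda\in[0,1]$ and consider revenue plus weighted surplus,
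$$\Pi(z,x)=z\,p(z,x)+\lambda\int(v-z)_+\,dP_x(v).$$
The regret of a policy is
$$R_n=E\sum_{i=1}^n\Big\{\sup_{z\in[0,1]}\Pi(z,X_i)-\Pi(Z_i,X_i)\Big\}.$$
Let $S_t(x)=\int_t^1q_\tau(x)\,d\tau$. The set $\{\tau:q_\tau(x)\ge z\}$ is an upper interval of length $p(z,x)$. Hence, for $z\in[0,1]$,
$$\Pi(z,x)=F_x(z,p(z,x)),\qquad F_x(z,p):=(1-\lambda)[z]\,p+\lambda S_{1-p}(x).\tag{4.1}$$
The function $F_x$ is non-decreasing and 1-Lipschitz in each argument, and $F_x(z,0)=0$. A nominal price $z\in\mathbb R$ earns at least $F_x(z,p(z,x))$.

**Estimating the surplus.** We may project $b_\tau$ on the span of $\mathcal X$, which makes it measurable in $\tau$. Then $S_{t_r}(x)=x^T\beta_r$, where $\beta_r=\int_{t_r}^1b_\tau d\tau$ has norm at most $B$. We estimate these vectors in *uniform periods*, in which $Z_i$ is uniform on $[0,1]$. Put
$$N'=\Big(\frac{K\Gamma}{\rho^2}\Big)^2,\qquad u_0=\frac{\epsilon}{4\sqrt{d\Lambda}},\qquad\eta=\frac{\rho\sqrt{d\Lambda}}{5\Gamma\sqrt{N'}},$$
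and note that $\eta\le u_0$. With sums running over past uniform periods, let
$$\Sigma=B^{-2}\mathrm{Id}+\sum\nu_iX_iX_i^T,\qquad u(x)=(x^T\Sigma^{-1}x)^{1/2},\qquad\hat\beta_r=\Sigma^{-1}\sum\nu_iX_iQ_{ir}\quad(r<K),$$
and $\hat\beta_K=0$. Period $i$ is uniform if and only if $u(X_i)>u_0$. Its weight is then $\nu_i=\eta/u(X_i)\le1$.

To define $Q_{ir}$, we keep for each $r<K$ an auxiliary recursion at level $t_r$ with budget $N'$. Let $c$ be its centre at $X_i$ at the start of the period, and set
$$Q_{ir}=(1-t_r)[c]+Y_i\,I\{Z_i\ge[c]\}.\tag{4.2}$$

One uniform price serves all auxiliary recursions. Suppose that the design interval of one of them has left endpoint $z_0$, and let $k=\lceil|\mathcal I|\rceil$. Draw $Z'$ uniformly from the $k$ points of $Z_i+\mathbb Z$ in $[z_0,z_0+k)$. Almost surely the response to $Z'$ is known: it is $Y_i$ if $Z'=Z_i$, one if $Z'<Z_i$, and zero if $Z'>Z_i$. We update this recursion with $Z'$ if $Z'\in\mathcal I$ and $\sigma\ge1/n$.

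**Lemma 4.1.** *Assume (M), (B) and $K\le n$. There are at most $N'$ uniform periods. With probability at least $1-\alpha/2$, every other period $i$ satisfies $|X_i^T\hat\beta_r-S_{t_r}(X_i)|\le\epsilon$ for all $r$.*

Definition (4.2) combines the familiar use of uniform prices to estimate a mean [see Fan, Guo and Yu (2024)] with the variational formula of Rockafellar and Uryasev (2000). The weights $\nu_i$, which limit the influence of biased observations, follow He et al. (2022).

**The policy.** Take $\alpha=1/n$ and $K=\lceil n^{1/3}/(d^2\Lambda^3)\rceil$. If $n<d^6\Lambda^9$ or $J>n$, use any constant price. Otherwise treat individual $i$ as follows.

1. If $u(X_i)>u_0$, run a uniform period and move to the next individual.
2. Choose a block $r$ that maximizes $(1-\lambda)(1-t_r)[U_r(X_i)]+\lambda X_i^T\hat\beta_r$.
3. If this block is resolved at $X_i$, offer $L_r(X_i)$. Otherwise probe it.

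The following is our main result.

**Theorem 4.2.** *Assume (M) and (B). For every $\lambda\in[0,1]$ and every covariate process, the policy satisfies*
$$R_n\le C\,d^2n^{2/3}\log^3(3nB).$$
*It needs $O(dn^{1/3})$ arithmetic operations, including square roots, per individual.*

Next we consider the effect of smoothness.

**(S)** There are known $s\ge1$ and $H\ge1$ such that, for each $x\in\mathcal X$, the map $\tau\mapsto q_\tau(x)$ is $H$-Lipschitz on $(0,1)$. Its derivative of order $\lceil s\rceil-1$ exists and is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $H$.

**Theorem 4.3.** *Assume (M), (B), (S) and $\lambda=0$. There is a polynomial time policy such that, for every covariate process,*
$$R_n\le C_{s,H}\,d^2n^{(s+1)/(2s+1)}\log^{5/2}(3nB).$$

The exponents of $n$ in both theorems are optimal, and smoothness does not improve the exponent for welfare.

**Theorem 4.4.** *Let $s\ge1$ and $\lambda\in[0,1)$. There are $\gamma>0$ and $H\ge1$, depending only on $s$ and $\lambda$, with the following property. Let $n\ge d$ and let the covariates cycle through the standard basis of $\mathbb R^d$. For every policy there is a model satisfying (M), (S) and (B) with $B=\sqrt d$ in which*
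$$R_n\ge\begin{cases}\gamma\,d^{s/(2s+1)}n^{(s+1)/(2s+1)}&\text{if }\lambda=0,\\ \gamma\,d^{1/3}n^{2/3}&\text{if }0<\lambda<1.\end{cases}$$

Taking $s=1$ gives the lower bound $\gamma d^{1/3}n^{2/3}$ under (M) and (B) for every $\lambda<1$. For $\lambda=1$ the price zero is optimal, so there is nothing to learn.

**Remark 4.5.** Condition (S) concerns the quantile function, whereas the pricing literature usually imposes smoothness on the distribution function. Neither type of condition implies the other. For instance, (S) allows atoms but excludes gaps in the support. ■

## 5 Comments on practical implementation

The procedures involve no non-convex optimization. Only $A^{-1}$ and $\Sigma^{-1}$ need to be stored, and the Sherman–Morrison formula updates each of them in $O(d^2)$ operations. The bound $B$ enters the guarantees only through its logarithm, so a generous value costs little.

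Our numerical constants were chosen to keep the proofs short. They are far too conservative for realistic sample sizes, and we make no claim about numerical performance. The results also require that the decision maker controls $Z$ and that (M) holds at all levels. Finally, we do not determine the optimal dependence on the dimension: without smoothness, our bounds leave a gap between $d^{1/3}$ and $d^2$.

## 6 Appendix: Proofs

### 6.1 Proofs for Section 2

**Proof of Theorem 2.1.** Define
$$\psi=(\theta-\hat\theta)^TA(\theta-\hat\theta),\qquad\Psi=\psi-16\rho\log\det(4B^2A).$$
Initially $\Psi=\psi\le1/4$. From $N\ge\Gamma^2$ we get $\kappa\le\rho/(4800\Lambda)$. An update increases the largest eigenvalue of $A$ by at most $\kappa n^2$. Hence, at all times,
$$16\rho\log\det(4B^2A)\le16\rho D\log(1+B^2n^3)\le48\rho D\Lambda<1/4.\tag{6.1}$$

*Step 1: one update.* Consider an update from a state with $\psi\le1$, and drop the index $i$. Put $w=\phi^T(\theta-\hat\theta)/\sigma$, so that $|w|\le1$. From (2.3),
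$$\psi^+=\psi-2\kappa gw+\kappa^2g^2-\kappa\xi g(w-\kappa g)^2,\qquad\det A^+=(1-\kappa\xi g)\det A.$$
Use $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, together with $3+\kappa+16\rho\le4$. This gives
$$\Psi^+-\Psi\le-\kappa G+4\kappa^2g^2,\qquad G:=g\,(2w+\xi w^2-16\rho\xi).\tag{6.2}$$
Note that $|G|\le3|g|$.

*Step 2: the drift.* In this step expectations are conditional on $\mathcal H_i$. We show that
$$EG\ge\rho\Delta/4.\tag{6.3}$$
The function $h$ is non-increasing, non-negative on $(-\infty,v]$ and non-positive on $(v,\infty)$. Let
$$a=Eh(Z),\qquad\mu=-E[\xi h(Z)]=E|h(Z)-h(c)|.$$
Then $|a-h(c)|\le\mu$ and $\Delta\le|a|+2\mu$. Moreover,
$$EG=2aw-\mu w^2+16\rho\mu.$$
Put $w^*=(v-c)/\sigma$, so that $|w-w^*|\le\rho/4$. There are three cases.

(a) Suppose $|w^*|>\rho$. Then $w^*h\ge0$ on $\mathcal I$, and $w$ has the sign of $w^*$. Thus $aw=\Delta|w|$ and $\mu\le\Delta$. It follows that $EG\ge\Delta|w|\ge3\rho\Delta/4$.

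(b) Suppose $|w^*|\le\rho$ and $|a|\le5\mu$. Then $|w|\le5\rho/4$, so $2aw-\mu w^2\ge-11\mu|w|\ge-14\rho\mu$. Since $\Delta\le7\mu$, we obtain $EG\ge2\rho\mu\ge\rho\Delta/4$.

(c) Suppose $|a|>5\mu$. If $a>0$, then $h(c)>4\mu$, and Markov's inequality gives
$$P(Z>v)\le P(h(Z)\le0)\le\mu/h(c)<1/4.$$
Hence $w^*>\rho/2$ and $w\ge\rho/4$. If $a<0$, the same argument applied to $P(Z\le v)$ gives $w\le-\rho/4$. In either event,
$$EG\ge(2|a|-\mu)|w|\ge(|a|+2\mu)\rho/4\ge\rho\Delta/4.$$

This proves (6.3). We also have $E[g^2\mid Z]=\tau(1-\tau)+(2\tau-1)h(Z)$, and therefore $Eg^2\le\tau+\Delta$.

*Step 3: concentration.* Let $\chi_i$ indicate that period $i$ has an update and that $\psi\le1$ held in all states before this update. Put $T_i=\chi_i(-\kappa G_i+4\kappa^2g_i^2)$. Then $|T_i|\le4\kappa|g_i|$, so $8\Lambda|T_i|\le1$. From $e^y\le1+y+y^2$ for $|y|\le1$ and Step 2,
$$\frac{\log E[e^{8\Lambda T_i}\mid\mathcal H_i]}{8\Lambda}\le\chi_i\Big\{-\frac{\kappa\rho\Delta_i}4+132\Lambda\kappa^2(\tau_i+\Delta_i)\Big\}\le\chi_i\Big\{-\frac{\kappa\rho\Delta_i}8+132\Lambda\kappa^2\tau_i\Big\}.$$
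The budget ensures that $132\Lambda\kappa^2\sum\chi_i\tau_i\le132/576<1/4$. By Lemma A.1(a), with probability at least $1-e^{-2\Lambda}$,
$$\sum_{i\le k}T_i+\frac{\kappa\rho}8\sum_{i\le k}\chi_i\Delta_i\le\frac12\qquad\text{for all }k\le n.$$

Work on this event, and suppose that $\psi\le1$ at the start of periods $1,\dots,k$. Summing (6.2) and using (6.1) shows that, after period $k$,
$$\psi+\frac{\kappa\rho}8\sum_{\text{updates }i\le k}\Delta_i\le\frac14+\frac14+\frac12=1.$$
By induction this holds for all $k$. It gives (2.5), and also (2.6) because $8/(\kappa\rho)\le\Gamma\sqrt N$. The last assertion follows from the Cauchy–Schwarz inequality. □

### 6.2 Proofs for Section 3

**Proof of Lemma 3.3.** Consider the measure on $[0,1]$ with density $1/\max(|z-y|,\epsilon)$. Its mass is at most $2\log(e/\epsilon)$. Let $j$ satisfy the inequality in the lemma, and put $a=\max(|v_j-y|,\epsilon)$. Then $[v_{j-1},v_{j+1}]$ has a subinterval of length $\gamma a$ containing $v_j$. The density there is at least $1/(2a)$, so $[v_{j-1},v_{j+1}]$ has mass at least $\gamma/2$. Almost every point lies in at most two of these intervals, and the bound follows. □

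**Proof of Lemma 3.4.** We use a barycentric spanner [Awerbuch and Kleinberg (2008)]. Let $d'\le d$ be the dimension of the span of $\mathcal X$. Choose $x_1,\dots,x_{d'}$ in the closure of $\mathcal X$ with maximal absolute determinant within this span. By Cramer's rule, every $x\in\mathcal X$ equals $\sum_ka_kx_k$ with $|a_k|\le1$.

For $2\le l\le J-1$, let $f_l(x)=x^T(b_{l/J}-b_{(l-1)/J})$. On the closure of $\mathcal X$ these linear functions are non-negative and sum to at most one. Hence $\omega_l\le\sum_kf_l(x_k)$ and $\sum_{l=2}^{J-1}\omega_l\le d$. The two remaining terms are at most one each. □

The next lemma converts errors on the probability scale into widths. For fixed $x$ write $v_l=q_{l/J}(x)$, and let $\Delta_j(x)$ be the error (2.4) of the current design interval of recursion $j$ at $x$.

**Lemma 6.1.** *If $1\le k\le\min(j,J-j)$ and $\Delta_j(x)<k/(4J)$, then $\rho\sigma_j(x)\le v_{j+k}-v_{j-k}$.*

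**Proof.** If $c_j+\rho\sigma_j/2>v_{j+k}$, then (2.1) gives $h\le-k/J$ on the right quarter of the design interval. If $c_j-\rho\sigma_j/2<v_{j-k}$, then $h\ge k/J$ on its left quarter. Either would imply $\Delta_j(x)\ge k/(4J)$. So the middle half, which has length $\rho\sigma_j$, lies in $[v_{j-k},v_{j+k}]$. □

**Proof of Theorem 3.1.** Suppose that block $r$ is unresolved at $x$. For each $j\in\mathcal B_r$, the interval $[c_j-\sigma_j,c_j+\sigma_j]$ then contains $[L_r,U_r]$, and so $\sigma_j>\epsilon/2\ge1/n$. Thus recursion $j$ satisfies (R) with $\theta=b_{\tau_j}$, where $\mathcal H_i$ is generated by the past, $X_i$ and the index drawn in period $i$.

Call a probe *successful* if the drawn index is among the $\lceil m/2\rceil$ indices of the block with the largest $\Delta_j(X_i)$, with ties broken by index. Along the probes of one block, the drawn indices are i.i.d. uniform. The success indicators are i.i.d. with mean at least $1/2$. Extend both sequences by independent draws after the last probe.

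Put $N_0=mN/2$. Let $\mathcal E$ be the event that

- all recursions satisfy (2.5) and (2.6), and
- among the first $N_0$ draws of each block, no index occurs more than $N$ times and at least $N_0/4$ are successful.

By Theorem 2.1 and Lemma A.1(c),
$$P(\mathcal E^c)\le Km\,(e^{-2\Lambda}+e^{-N/6})+Ke^{-N_0/8}\le2Je^{-2\Lambda}\le\alpha/2.$$

On $\mathcal E$, each confidence interval contains its quantile. Therefore
$$L_r(x)\le q_{t_r}(x),\qquad U_r(x)\ge q_{t_{r-1}}(x),\tag{6.4}$$
and (i) follows from (2.1).

For (ii), let block $r$ be unresolved at $x$ and put $y=U_r(x)$. For $j\in\mathcal B_r$, the confidence interval contains both $v_j$ and $[L_r,U_r]$. Thus $2\sigma_j\ge\max(|v_j-y|,\epsilon)$. If in addition $\Delta_j(x)<1/(4J)$, Lemma 6.1 yields
$$v_{j+1}-v_{j-1}\ge\frac\rho2\max(|v_j-y|,\epsilon).$$
By Lemma 3.3, this is possible for at most $16\Lambda/\rho\le m/2$ indices. Every successful probe therefore has $\Delta\ge1/(4J)$.

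Suppose that some block is probed at least $N_0$ times. Its first $N_0$ probes are all within budget, so (2.6) gives
$$\frac{N_0}{16J}\le m\Gamma\sqrt N,\qquad\text{that is,}\qquad\sqrt N\le32J\Gamma.$$
This contradicts the choice of $N$. Hence each block has fewer than $N_0$ probes, and each index is drawn at most $N$ times. Since $m\le Cd\Lambda^2$ and $\Gamma^2\le Cd^2\Lambda^3$,
$$N\le CK^2d^4\Lambda^7,\qquad KN_0\le CK^3d^5\Lambda^9.\tag{6.5}$$

It remains to prove (3.1). Let $r$ be the smallest index with $z\le L_r(x)$, or $r=K+1$ if there is none. Then $\underline p(z,x)\ge1-r\epsilon$, which settles the case $r=1$. If $r>1$, then $z+\epsilon>L_{r-1}(x)+\epsilon\ge U_{r-1}(x)$. Hence $\overline p(z+\epsilon,x)\le1-(r-2)\epsilon$. □

### 6.3 Proofs for Section 4

**Proof of Lemma 4.1.** Since $\nu_i\le1$, we always have $\log\det(B^2\Sigma)\le d\log(1+nB^2)\le2d\Lambda$. A uniform period multiplies the determinant by $1+\eta u(X_i)\ge e^{\eta u_0/2}$. The number of uniform periods is therefore at most
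$$\frac{4d\Lambda}{\eta u_0}=\frac{80d\Lambda K\Gamma\sqrt{N'}}{\rho}=\frac25N'.$$
In particular, the auxiliary recursions stay within budget.

Fix $r<K$ and write $t=t_r$. In a uniform period, $Z'$ is uniform on $[z_0,z_0+k)$ and independent of $V_i$. Given that it falls in $\mathcal I$, it is uniform on $\mathcal I$. So (R) holds for this auxiliary recursion, with $\mathcal H_i$ generated by the past, $X_i$ and its own update indicator. If $\sigma_i\ge1/n$, the conditional probability of an update is
$$\pi_i=\frac{|\mathcal I_i|}{\lceil|\mathcal I_i|\rceil}\ge\rho\min(1,\sigma_i).$$
Put $\pi_i=0$ otherwise. By Theorem 2.1 and Lemma A.1(b), outside an event of probability $2e^{-2\Lambda}$ we have (2.5) and
$$\sum\pi_i\Delta_i\le2\Gamma\sqrt{N'}+4\Lambda.\tag{6.6}$$
Here and below, sums run over uniform periods.

We next bound the bias of $Q_{ir}$. With $v=q_t(X_i)$,
$$S_t(X_i)=(1-t)v+\int_v^1p(z,X_i)\,dz.$$
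Given the past and $X_i$, the mean of $Q_{ir}$ is the same expression with $[c]$ in place of $v$. It thus equals $X_i^T\beta_r+e_i$, where $e_i=-\int_v^{[c]}h_i(z)\,dz$.

Strictly between $v$ and $c$ we have $|h_i|\le|h_i(c)|$. Also $|h_i(c)|\le2\Delta_i$, because $|h_i|\ge|h_i(c)|$ on one half of $\mathcal I_i$. By (2.5), $|[c]-v|\le\min(1,\sigma_i)$. Consequently $|e_i|\le2\pi_i\Delta_i/\rho$ if $\sigma_i\ge1/n$, and $|e_i|\le1/n$ otherwise. With (6.6),
$$\sum|e_i|\le1+\frac{4\Gamma\sqrt{N'}+8\Lambda}\rho\le\frac{5\Gamma\sqrt{N'}}\rho=\frac{\sqrt{d\Lambda}}\eta.$$

Let $\zeta_i$ be $Q_{ir}$ minus its conditional mean. At any time,
$$\Sigma(\hat\beta_r-\beta_r)=-B^{-2}\beta_r+\sum\nu_ie_iX_i+\sum\nu_i\zeta_iX_i.$$
We bound the three terms in the current norm $u(\cdot)$.

- The first is at most one.
- As $\Sigma$ only increases, $\nu_iu(X_i)\le\eta$ for all past uniform periods. So the second is at most $\sqrt{d\Lambda}$.
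- For the third, apply Lemma A.1(d) to the vectors $\sqrt{\nu_i}X_i$ and the variables $\sqrt{\nu_i}\zeta_i$. Outside an event of probability $e^{-2\Lambda}$, its square is at most $d\Lambda/2+\Lambda$ at all times.

Hence $|x^T(\hat\beta_r-\beta_r)|\le4\sqrt{d\Lambda}\,u(x)$, which is at most $\epsilon$ when $u(x)\le u_0$. The exceptional events for all $r$ have total probability at most $3Ke^{-2\Lambda}\le\alpha/2$. □

**Proof of Theorem 4.2.** Here $\Lambda\le2\log(3nB)$. If $n<d^6\Lambda^9$, the claim follows from $R_n\le n$. Otherwise $K\le2n^{1/3}/(d^2\Lambda^3)$ and $J\le Cn^{1/3}/d$. If $J>n$, then $n$ is bounded by a universal constant and the claim is again trivial. So assume $J\le n$. One period costs $O(Jd^2)=O(dn^{1/3})$ operations.

Let $\mathcal E'$ be the intersection of the event $\mathcal E$ from the proof of Theorem 3.1 and the event in Lemma 4.1. Then $P(\mathcal E')\ge1-1/n$. Until the last paragraph we work on $\mathcal E'$.

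*Step 1: the regret in one period.* Consider a period that is not uniform, and suppress $x=X_i$. Let $z\in[0,1]$.

If $z>U_r$ for all $r$, then $p(z)\le\epsilon$ by (6.4) and (2.1), so $\Pi(z)\le\epsilon$. Otherwise let $r$ be the smallest index with $z\le U_r$. Then $p(z)\le1-t_r+2\epsilon$. This is trivial for $r=1$, and follows from $z>U_{r-1}$ for $r>1$. In both cases (4.1) gives
$$\Pi(z)\le\max_rF(U_r,1-t_r)+2\epsilon.$$
By Lemma 4.1, the block $r$ selected by the policy therefore satisfies
$$\sup_z\Pi(z)\le F(U_r,1-t_r)+4\epsilon.$$

If the block is resolved, then $L_r\ge U_r-\epsilon$ and $p(L_r)\ge1-t_r$. The regret is then at most $5\epsilon$.

If it is probed with index $j$, then $Z\ge c_j-\sigma_j\ge U_r-2\sigma_j$ and $p(Z)\ge1-t_r-|h(Z)|$. The regret is then at most
$$4\epsilon+\min(1,2\sigma_j)+|h(Z)|.\tag{6.7}$$

*Step 2: the total width of the probes.* There may be of order $K^3$ probes. We show that their widths sum to order $K^2$. For a probe with index $j$ and error $\Delta$, put $k=\lfloor4J\Delta\rfloor+1$, and define
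$$M_j=\frac1{\min(j,J-j)}+\frac2\rho\sum_{l=1}^J\frac{\omega_l}{\max(l-j,\,j-l+1)}.$$
Then $\min(1,2\sigma_j)\le kM_j$. If $k>\min(j,J-j)$, this follows from the first term of $M_j$. Otherwise Lemma 6.1 gives $\rho\sigma_j\le\sum_{l=j-k+1}^{j+k}\omega_l$, and for these $l$ the denominators in $M_j$ are at most $k$.

By Theorem 3.1(ii), the values of $k$ over all probes with index $j$ sum to at most $N+4J\Gamma\sqrt N\le2N$. Summing harmonic series and applying Lemma 3.4,
$$\sum_{j=1}^{J-1}M_j\le2\log(eJ)\Big\{1+\frac{2(d+2)}\rho\Big\}\le Cd^2\Lambda^2.$$
Together with (6.5), this yields
$$\sum_{\text{probes}}\min(1,2\sigma_j)\le CK^2d^6\Lambda^9.$$

*Step 3: conclusion.* The expected sum of $|h(Z)|$ over the probes equals the expected sum of their errors $\Delta$. The latter sum is at most $J\Gamma\sqrt N\le N$ on $\mathcal E'$, and always at most $n$. The uniform periods contribute at most $N'\le CK^2d^6\Lambda^7$ to the regret. The complement of $\mathcal E'$ contributes at most one. Therefore
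$$R_n\le\frac{5n}K+CK^2d^6\Lambda^9\le Cd^2\Lambda^3n^{2/3}.\qquad\square$$

**Proof of Theorem 4.3.** In this proof, constants may depend on $s$ and $H$. The policy uses one recursion for a whole interval of levels.

*Step 1: local polynomials.* Let $k=\lceil s\rceil$. On a given interval, take the $k$ interior nodes that divide it into $k+1$ equal parts. The corresponding Lagrange polynomials $e_1,\dots,e_k$ satisfy $\sum_l|e_l|\le C_s$ on the interval, with $C_s\ge1$ depending only on $s$.

Define $\Lambda,\rho,\Gamma$ by (2.2) with $\alpha=1/n$, $D=kd$ and $C_s\sqrt kB$ in place of $B$. If $n\le\Gamma^2$, the claim follows from $R_n\le n\le\Gamma\sqrt n$. Otherwise put
$$K=\lceil(n/\Gamma^2)^{1/(2s+1)}\rceil,\qquad\delta=1/\lceil K^s\rceil,\qquad\zeta=2^{s+1}(1+C_s)H\delta.$$
Note that $\zeta\ge1/n$. We use only the levels $\mathcal T=\{\delta,2\delta,\dots,1-\delta\}$.

Partition $(0,1)$ into the intervals $[r/K,(r+1)/K)$ for $1\le r<K$, and $[2^{-a}/K,2^{1-a}/K)$ for $a\ge1$. Keep those that meet $\mathcal T$. There are at most $CK$ of them. Each has the form $[t,t')$ with $t'-t\le1/K$, $t'\le2t$ and $t>\delta/2$.

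On such an interval, with nodes $\tau^{(1)},\dots,\tau^{(k)}$, put
$$\phi(x,\tau)=C_s^{-1}\big(e_l(\tau)x\big)_{l\le k},\qquad\theta=C_s\big(b_{\tau^{(l)}}\big)_{l\le k}.$$
Then $\|\phi\|\le1$ and $\|\theta\|\le C_s\sqrt kB$. Interpolation reproduces the Taylor polynomial of degree $k-1$, so (S) gives
$$|\phi(x,\tau)^T\theta-q_\tau(x)|\le(1+C_s)HK^{-s}\le\zeta.$$
We assign to the interval a recursion with budget $N_t=(8\Gamma t/\delta)^2\ge\Gamma^2$.

*Step 2: the policy.* For $\tau\in\mathcal T$, let $c$ and $\sigma$ be the centre and half-width of the relevant recursion at $\phi(X_i,\tau)$. Choose $\tau$ to maximize $(1-\tau)[c+\sigma+\zeta]$. If $\sigma<4\zeta/\rho$, offer $c-\sigma-\zeta$. Otherwise offer a price uniform on the design interval and update at level $\tau$. This takes $O(d^2/\delta)$ operations per period.

Condition (R) holds for every recursion. So all of them satisfy (2.5) and (2.6) with probability at least $1-C/n$, and we work on this event.

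*Step 3: the budgets suffice.* The Lipschitz condition and (2.1) imply
$$|h(z)|\ge\min\{|z-q_\tau(x)|/H,\ \tau,\ 1-\tau\}.$$
In an update, $|Z-q_\tau(x)|\ge\rho\sigma/2$ with probability at least $1/2$. Hence
$$\Delta\ge\tfrac12\min\{\rho\sigma/(2H),\ \tau,\ 1-\tau\}\ge\delta/2.\tag{6.8}$$
By (2.6), the levels of the updates on $[t,t')$ sum to at most $2t\cdot(2/\delta)\,\Gamma\sqrt{N_t}=N_t/2$. No update is therefore ever skipped.

*Step 4: the regret.* A price with $p(z,x)\le\delta$ earns at most $\delta$. For any other price there is $\tau\in\mathcal T$ with $p(z,x)-\delta\le1-\tau<p(z,x)$, and then $z\le q_\tau(x)$ by (2.1). Thus the optimal revenue is at most $(1-\tau)[c+\sigma+\zeta]+\delta$ at the selected level.

In a period without an update, the price is at most $q_\tau(x)$ and the regret is at most $\delta+2\sigma+2\zeta\le C\delta/\rho$. In a period with an update, the regret is at most
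$$\delta+\zeta+(1-\tau)\min(1,2\sigma)+|h(Z)|.$$
Considering the three terms of the minimum in (6.8) separately shows that $(1-\tau)\min(1,2\sigma)\le8H\Delta/(\rho t)$. On $[t,t')$, the errors $\Delta$ sum to at most $8\Gamma^2t/\delta$. Taking expectations as in the previous proof, we obtain
$$R_n\le\frac C\rho\Big(n\delta+\frac{K\Gamma^2}\delta\Big)\le\frac{C\Gamma}\rho\,n^{(s+1)/(2s+1)}.$$
Since $\Gamma/\rho\le Cd^2\Lambda^{5/2}$, the proof is complete. □

**Proof of Theorem 4.4.** The covariates define $d$ groups, each with at least $n'=\lfloor n/d\rfloor\ge n/(2d)$ members. Any $d$ quantile functions with values in $[0,1]$ satisfy (M), and (B) with $B=\sqrt d$. Draw them independently from a prior. Within one group, the data from the other groups act as independent randomization. It therefore suffices to bound the Bayes regret without covariates and with horizon $n'$, and to multiply by $d$.

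We use the chain rule for the Kullback–Leibler divergence, Pinsker's inequality, and the bound $(p-p')^2/\{p'(1-p')\}$ for the divergence between two Bernoulli laws.

*The case $\lambda=0$.* Following Kleinberg and Leighton (2003), we perturb a flat revenue curve. Choose a $C^\infty$ function $Q:[0,1]\to[0,1]$ with $Q'\ge1/4$ and $(1-\tau)Q(\tau)\le1/4$, with equality in the latter on $[0,1/2]$. For example, take $Q(0)=1/4$ and a smooth $Q'$ between $1/4$ and $(1-\tau)^{-2}/4$, equal to the upper bound on $[0,1/2]$ and to the lower bound on $[3/5,1]$.

Let $K=\lceil2n'^{1/(2s+1)}\rceil$ and $\delta=\gamma_1K^{-s}$. Divide $(1/4,1/2)$ into $K$ open intervals $T_k$ of equal length. Let $\varphi_k$ be a fixed smooth non-negative bump of height one, rescaled to $T_k$. For a sufficiently small $\gamma_1\le1/28$, the functions $Q_k=Q+\delta\varphi_k$ are strictly increasing and satisfy (S) with $H$ depending only on $s$.

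The choice probabilities under $Q_k$ and $Q$ agree outside the price interval $Q(T_k)$. Inside it, they lie in $[1/2,3/4]$ and differ by at most $4\delta$. Each price in $Q(T_k)$ thus contributes at most $86\delta^2$ to the divergence.

Let $n_k$ count the prices in $Q(T_k)$, and let $E_0$ and $E_k$ denote expectation under $Q$ and $Q_k$. Then $E_kn_k\le E_0n_k+n'(43\delta^2E_0n_k)^{1/2}$. Averaging over $k$,
$$\frac1K\sum_kE_kn_k\le\frac{n'}K+n'\Big(\frac{43\delta^2n'}K\Big)^{1/2}\le\frac{3n'}4.$$
Under $Q_k$, each price outside $Q(T_k)$ has regret at least $\delta/2$. The Bayes regret is therefore at least $n'\delta/8$, which is of order $n'^{(s+1)/(2s+1)}$.

*The case $0<\lambda<1$.* We give a smooth version of an idea of Cesa-Bianchi, Colomboni and Kasy (2025): two good prices can be compared only by trying bad prices between them.

For a smooth, strictly increasing quantile function $Q$, let $\pi(\tau)$ be the payoff of the price $Q(\tau)$. By (4.1),
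$$\pi'(\tau)=(1-\lambda)(1-\tau)Q'(\tau)-Q(\tau).$$
Let $\varphi_1,\varphi_2$ be smooth functions with values in $[0,1]$, positive exactly on $(0,1/4)$ and $(1/4,1/2)$ respectively. For $\vartheta\ge0$ put $f=-\varphi_1/2+\vartheta\varphi_2$. Let $\ell$ be smooth and positive on $[0,1]$, with $\ell(\tau)\ge1-\tau$ and equality on $[0,1/2]$. Define $Q$ by
$$\frac{Q'}{Q}=\frac{1+f}{(1-\lambda)\ell},\qquad Q(1)=1.$$
Then $\pi'=fQ$ on $[0,1/2]$ and $\pi'\le0$ on $[1/2,1]$.

The integral $\int_0^{1/2}fQ/Q(0)$ is continuous in $\vartheta$, negative at zero, and tends to infinity with $\vartheta$. Fix $\vartheta>0$ where it vanishes. Then $\pi$ attains its maximum $\pi^*$ at both $0$ and $1/2$. On $T=[1/8,3/8]$ we have $\pi\le\pi^*-\gamma_2$ for some $\gamma_2>0$.

Let $\varphi$ be smooth and supported in $T$, with $0\le\varphi\le1$ and $\gamma_3:=\lambda\int\varphi>0$. Put $Q_\pm=Q\pm\delta\varphi$ with $\delta=\gamma_4n'^{-1/3}$. For small $\gamma_4$ these are strictly increasing and satisfy (S) with $H$ depending only on $s$ and $\lambda$. Their payoffs equal $\pi\pm\gamma_3\delta$ to the left of $T$ and $\pi$ to the right of $T$. On $T$ they are within $\delta$ of $\pi$.

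Call a price *low* if it is at most $Q(1/8)$, and *middle* if it lies strictly between $Q(1/8)$ and $Q(3/8)$. Prices below $Q(0)$ earn no more than $Q(0)$. So, for small $\gamma_4$:

- under $Q_-$, every low price has regret at least $\gamma_3\delta$;
- under $Q_+$, every other price has regret at least $\gamma_3\delta$;
- under both, middle prices have regret at least $\gamma_2/2$.

Only middle prices distinguish the two models. Each contributes at most $C_\lambda\delta^2$ to the divergence.

If the expected number of middle prices under $Q_+$ is at least $n'^{2/3}$, the regret under $Q_+$ is at least $\gamma_2n'^{2/3}/2$. Otherwise the divergence is at most $C_\lambda\gamma_4^2$, so the total variation distance is at most $1/2$ for small $\gamma_4$. With $n_{\rm low}$ the number of low prices, the two regrets then sum to at least
$$\gamma_3\delta\,(n'-E_+n_{\rm low}+E_-n_{\rm low})\ge\gamma_3\delta n'/2.$$
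In both cases the Bayes regret under the uniform prior on $\{Q_+,Q_-\}$ is at least a constant times $n'^{2/3}$. □

## A Technical details

**Lemma A.1.** *Let $(\mathcal F_i)$ be a filtration and let $t>0$.*

*(a) A non-negative supermartingale started at one ever exceeds $e^t$ with probability at most $e^{-t}$.*

*(b) If $\xi_i\in[0,1]$ is adapted, then with probability at least $1-e^{-t}$, for all $k$,*
$$\sum_{i\le k}E[\xi_i\mid\mathcal F_{i-1}]\le2\sum_{i\le k}\xi_i+2t.$$

*(c) A binomial variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. With $k$ trials and success probability at least $1/2$, it is below $k/4$ with probability at most $e^{-k/8}$.*

*(d) Let $x_i\in\mathbb R^d$ be predictable. Let $\zeta_i$ be martingale differences whose conditional range has length at most one. Put $\Sigma_k=\Sigma_0+\sum_{i\le k}x_ix_i^T$ for a fixed positive definite $\Sigma_0$, and $m_k=\sum_{i\le k}\zeta_ix_i$. With probability at least $1-e^{-t}$, for all $k$,*
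$$m_k^T\Sigma_k^{-1}m_k\le\tfrac14\log(\det\Sigma_k/\det\Sigma_0)+t/2.$$

**Proof.** Part (a) is Ville's inequality. Since $e^{-y}\le1-y/2$ on $[0,1]$, part (b) follows by applying (a) to $\exp\sum_{i\le k}(E[\xi_i\mid\mathcal F_{i-1}]/2-\xi_i)$. Part (c) consists of the Chernoff and Hoeffding bounds. Part (d) is Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), with sub-Gaussian constant $1/2$ from Hoeffding's lemma. □
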